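# Steering the SQP Newton Method Along the Feasible Set by the Choice of the Multiplier Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much global convergence the successive quadratic programming (SQP) Newton method can obtain from the multiplier in its Hessian, when every step is a full step and the Hessian is exact and unmodified. We consider smooth problems with $m$ equality constraints and at least $m+2$ variables.

For a generic problem with $m\ge2$ and any prescribed local minimizer, there exists a multiplier formula that gives q-quadratic convergence to that minimizer. It does so from every nonstationary point in a neighborhood of the corresponding component of the feasible set. The reduced Hessian need not be positive definite along the way. For $m=1$ the statement fails on an open set of problems in three variables, whatever multipliers are used.

For generic problems with $m\ge3$ and a compact feasible set we give an explicit rule. Started sufficiently near a nonstationary feasible point, it reaches an $\varepsilon$-approximate second-order point in $O(\varepsilon^{-3/2})$ steps. For generic constraints with $m\ge6$ and a compact feasible set, this holds for every smooth objective.

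**Keywords:** Successive quadratic programming, Lagrange multiplier estimate, indefinite reduced Hessian, controllability, worst-case complexity.

**Abbreviated Title:** Steering by the multiplier.

**AMS(MOS) subject classifications:** 65K, 90C, 93B

## 1 Introduction

In the SQP-Newton method the multiplier estimate affects the next primal iterate only through the Hessian of the Lagrangian. The same is true of the penalty parameter of the augmented Lagrangian. Cores and Tapia [3] proposed to use this freedom to make the reduced Hessian positive definite and well conditioned. They gave a local convergence theory, and in experiments with full steps and no globalization they observed convergence from more starting points. They left the global properties open. The question behind their work is whether the multiplier can do, by itself, the job usually given to a line search, a trust region or a modification of the Hessian.

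No multiplier changes the linearized constraints, so no multiplier can be expected to restore feasibility from far away (see Section 8). We therefore start near the feasible set, but arbitrarily far from a solution. For smooth problems with $m$ constraints and at least $m+2$ variables we prove the following.

- **Two constraints generically suffice** (Theorem 5.3). Let $m\ge2$, and prescribe any local minimizer of a generic problem, for instance a global one. Some multiplier formula gives q-quadratic convergence to it from every nonstationary point near its component of the feasible set. This is an existence theorem.
- **One constraint does not** (Theorem 4.1). For an open set of problems in $\mathbb R^3$ there is a region, containing an open piece of the feasible surface and no minimizer, that no sequence of multipliers can leave.
- **With three constraints the choice can be made explicit** (Theorem 7.3 and Corollary 7.4). For generic problems with $m\ge3$ and a compact feasible set, a rule that uses derivatives of order at most two leads from any point sufficiently near a nonstationary feasible point to an $\varepsilon$-approximate second-order point in $O(\varepsilon^{-3/2})$ steps. For $m\ge6$ only the constraints need to be generic.

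The mechanism is not convexification. Adding a large vector $\omega/t$ to the multiplier produces a short step close to $-tD(\omega)^{-1}g$, where $g$ is the projected gradient and $D(\omega)$ is the reduced Hessian of $\omega^Th$. Since the sign of $t$ is free, it does not matter that $D(\omega)$ is indefinite. One constraint supplies a single line of such steps, while two supply a Krylov space. The algorithms of [3] are assembled from the one-constraint case, which is the case in which we find an obstruction.

Earlier guarantees of this kind rely on devices that we exclude. Bai and Mei [1] analyze full steps near the feasible set with the Hessian replaced by a multiple of the identity. We use their observation that the iterates then stay quadratically close to that set. Goyens, Eftekhari and Boumal [7] reach second-order points from nearly feasible ones by line searches on Fletcher's penalty function. Dimou and O'Neill [4] obtain the best known bounds, of order $\varepsilon^{-3/2}$ for our tolerances, by cubic regularization and second-order corrections, under different assumptions. We attain that order with unmodified SQP-Newton steps.

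Treating a parameter of an iteration as a control goes back, for the shift in inverse iteration, to Helmke and Fuhrmann [9]; see also Jordan [10]. Section 5 is in the spirit of the theorems of Chow [2] and Lobry [11]. Lobry's genericity theorem does not apply directly, because our vector fields are all built from one gradient. Mishra and Sepulchre [13] use Lagrangian Hessians as Riemannian metrics. The fixed trust radius of order $\sqrt\varepsilon$ in Section 6 is an idea of Ye [12].

Section 2 fixes notation and expands the step for large multipliers. Section 3 derives the generic properties that we need. Sections 4 and 5 treat $m=1$ and $m\ge2$. The explicit rule is stated in Section 6 and analyzed in Section 7. Section 8 discusses the scope of the results.

## 2 Preliminaries

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are $C^\infty$ and $p=n-m\ge2$. The feasible set is $M$, and $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. The *SQP-Newton step with multiplier $\lambda$* is $x_+=x+d$, where

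$$\begin{pmatrix}\nabla_x^2\ell(x,\lambda)&\nabla h(x)\\ \nabla h(x)^T&0\end{pmatrix}\begin{pmatrix}d\\ \mu\end{pmatrix}=-\begin{pmatrix}\nabla f(x)\\ h(x)\end{pmatrix}. \tag{2}$$

We call $\lambda$ *admissible* at $x$ if this matrix is nonsingular. As in the first group of experiments in [3], the reduced Hessian may be indefinite.

Where $\nabla h(x)$ has rank $m$, let $P(x)$ be the orthogonal projector onto the null space $T(x)$ of $\nabla h(x)^T$. Let $U=-(\nabla h^T\nabla h)^{-1}\nabla h^T\nabla f$ be the least-squares multiplier, and put

$$g=P\nabla f=\nabla_x\ell(x,U),\qquad W=\nabla_x^2\ell(x,U),\qquad S(\omega)=\sum_i\omega_i\nabla^2h_i .$$

The symmetric operators $H$ and $D(\omega)$ on $T(x)$ are the restrictions of $PW$ and $PS(\omega)$. We write $D(\omega)=\sum_i\omega_iD_i$, and call $\omega$ *regular* at $x$ if $D(\omega)$ is nonsingular. If no $h_i(x)$ vanishes, every $\lambda$ has the form $U+\operatorname{diag}(c)h$ studied in [3].

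A feasible point with $g=0$ is *stationary*. Such a point is fixed by every admissible step. If $H$ is positive definite there, the choice $\lambda=U(x)$ is locally and q-quadratically convergent to it [3, Theorem 7.1 with $c=0$].

To handle large multipliers, let $\Phi(x,\omega,t)=x+d$, where

$$\begin{pmatrix}tW+S(\omega)&\nabla h\\ \nabla h^T&0\end{pmatrix}\begin{pmatrix}d\\ \mu\end{pmatrix}=-\begin{pmatrix}t\nabla f\\ h\end{pmatrix}. \tag{3}$$

For $t\ne0$ this is the SQP-Newton step with multiplier $U+\omega/t$. If $\omega$ is regular, $\Phi$ is also smooth at $t=0$.

**Lemma 2.1** *Let $x$ range over a compact set on which $\nabla h$ has rank $m$, let $\omega$ be bounded, and let $\|D(\omega)^{-1}\|\le\beta$. If $|t|\,\|H\|\le1/(2\beta)$, then (3) is nonsingular and*

$$|d+tD(\omega)^{-1}g|\le C\big(t^2\|H\|\,|g|+(1+|t|)\,|h|\big). \tag{4}$$

*If also $|d|\le1$, then $|h(x+d)|\le C|d|^2$.*

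**Proof.** Write $d=v+u$ with $v=-\nabla h(\nabla h^T\nabla h)^{-1}h$ and $u\in T(x)$. Projecting the first row of (3) gives

$$(tH+D(\omega))u=-tg-P(tW+S(\omega))v.$$

The inverse of $tH+D(\omega)$ has norm at most $2\beta$ and differs from $D(\omega)^{-1}$ by at most $2\beta^2|t|\,\|H\|$. This gives (4). The last claim follows from $h+\nabla h^Td=0$. $\square$

A property is *generic* if it holds on a residual, hence dense, set of maps in the Whitney $C^\infty$ topology. We use Thom's transversality theorem [6] in the following form: the jet of a generic map on $\mathbb R^n$ misses any given countable union of submanifolds of codimension greater than $n$. Feasibility accounts for $m$ equations. Hence a condition of codimension at least $p+1$ on the derivatives generically holds at no feasible point.

## 3 The Curvature Matrices of a Generic Problem

The following count is due to Waterhouse [15]. We include a short proof.

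**Lemma 3.1** *The pairs $(A,B)$ of complex symmetric $k\times k$ matrices with $\det(A+sB)\equiv0$ form an algebraic set of codimension at least $k+1$.*

**Proof.** By Kronecker's theory [5, Chapter XII], such a pencil annihilates some $\sum_{i=0}^jv_is^i$ with linearly independent $v_i$. Fix these vectors and extend them to a basis. The equations become $A_{a,i}+B_{a,i-1}=0$ for $0\le i\le j+1$, where $A_{a,j+1}$ and $B_{a,-1}$ are read as zero.

The rows $a>j$ give $(k-j-1)(j+2)$ independent conditions. In the rows $a\le j$, symmetry gives $A_{a,i}=A_{a+1,i-1}$ along each antidiagonal of the leading block of order $j+1$, and each antidiagonal ends in a zero. So the leading blocks of $A$ and $B$ vanish, which is $(j+1)(j+2)$ further conditions. The total is $(j+2)k$. Up to a common factor the $v_i$ depend on $(j+1)k-1$ parameters, and the difference is $k+1$. $\square$

Let $\bar m=\min\{m,6\}$, and let $\Omega\subset\mathbb R^m$ be the set of vectors $(1,i_2,\dots,i_{\bar m},0,\dots,0)$ with all $i_j\in\{0,\dots,2p-1\}$. We will use the following conditions.

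- **(G1)** $\nabla h$ has rank $m$ on $M$, and $H$ is nonsingular at every stationary point.
- **(G2)** At every feasible point some $\omega$ is regular.
- **(G3)** At every stationary point the map $e\mapsto(P\nabla^2h_i\,e)_{i=1}^m$ is injective on $\mathbb R^n$.
- **(R1)** At every nonstationary feasible point, $g^TD(\omega)^{-1}g\ne0$ for some regular $\omega\in\Omega$.
- **(R2)** At every stationary point $x$ and for all nonzero $a,b\in T(x)$, we have $a^TD(\omega)^{-1}b\neq0$ for some regular $\omega\in\Omega$.
- **(R3)** $\nabla h$ has rank $m$ on $M$, and the property in (R2) holds at every feasible point.

Condition (R3) involves only $h$, and it implies (R1) and (R2) for every $f$.

**Theorem 3.2**

*(i) For $m\ge2$, a generic pair $(f,h)$ satisfies (G1)–(G3).*

*(ii) For $m\ge3$, a generic pair also satisfies (R1) and (R2).*

*(iii) For $m\ge6$, a generic $h$ satisfies (R3).*

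**Proof.** Rank deficiency of $\nabla h$ has codimension $p+1$. Elsewhere, choose locally an orthonormal basis of $T$ that depends smoothly on $\nabla h$. Then $(g,H,D_1,\dots,D_m)$ is a submersion of the jet, so we may count codimensions in these variables. The real points of a complex algebraic set have at least the complex codimension.

(i) The equation $g=0$ has codimension $p$, and $\det H=0$ adds one. Lemma 3.1 with $k=p$ gives (G2). Failure of (G3) is an algebraic condition on the $\nabla^2h_i$, so it suffices to show that it is a proper one. In coordinates with $T=\mathbb R^p\times\{0\}$, take the $p\times n$ blocks $P\nabla^2h_i$ to be $(I,0)$ for $i=1$ and $(0,E_i)$ for $i\geq2$. The stacked $E_i$ can be made injective because $(m-1)p\ge m$.

(ii) The polynomial $\det D(\omega)\cdot a^T\operatorname{adj}D(\omega)\,b$ is homogeneous of degree $2p-1$. If it vanishes on $\Omega$, it vanishes identically in $\omega_1,\dots,\omega_{\bar m}$. By (G2), proved above for the pencil $(D_1,D_2)$, the first factor is generically nonzero on $M$. So we need only consider the second.

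For fixed $g\ne0$, the form $g^T\operatorname{adj}D(\omega)\,g$ is $|g|^2$ times the determinant of the compression of $D(\omega)$ to $g^\perp$. Its identical vanishing confines $(D_1,D_2)$ to codimension at least $p$, by Lemma 3.1. It also imposes the nontrivial equation $g^T\operatorname{adj}(D_3)\,g=0$. This proves (R1).

The triples $(D_1,D_2,D_3)$ for which $a^T\operatorname{adj}D(\omega)\,b\equiv0$ for some nonzero complex $a,b$ form an algebraic set, by projective elimination. This set is proper. Take $D_1=\operatorname{diag}(1,\dots,p)$, $D_2=I$, and let $D_3$ be the matrix of ones. Differentiating $a^T(D_1+sD_2+tD_3)^{-1}b\equiv0$ in $t$ at $t=0$ gives

$$\Big(\sum_i\frac{a_i}{i+s}\Big)\Big(\sum_i\frac{b_i}{i+s}\Big)\equiv0,$$

so $a=0$ or $b=0$. Together with $g=0$ this gives codimension at least $p+1$, and (R2) follows.

(iii) Fix nonzero $a,b\in\mathbb C^p$. We claim that the cone $V$ of pairs with $a^T\operatorname{adj}(\omega_1D_1+\omega_2D_2)\,b\equiv0$ has codimension at least $p$. After a congruence and a scaling, $(a,b)$ is $(e_1,e_1)$ or $(e_1,e_2)$. The first case is Lemma 3.1 with $k=p-1$.

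In the second case, consider the linear subspace of pairs in which both matrices have equal $(1,j)$ and $(2,j)$ entries for all $j\ge3$. On it the relevant submatrix is an arbitrary symmetric pencil of order $p-1$. So $V$ meets this subspace in relative codimension at least $p$. Every component of $V$ contains the origin, and the claim follows from the affine dimension theorem [8, I.7.1].

The three pairs $(D_1,D_2)$, $(D_3,D_4)$, $(D_5,D_6)$ now give codimension $3p$ for fixed $a,b$. Letting the directions of $a$ and $b$ vary leaves at least $3p-2(p-1)=p+2$. $\square$

## 4 The One Constraint Case ($m=1$)

With one constraint, all short steps are nearly parallel to one vector field. We build a problem for which this field has a limit cycle, and for which every longer step moves to the inside of the cycle.

**Theorem 4.1** *Let $n=3$ and $m=1$. There is a nonempty open set of problems (1), each with a compact connected feasible surface, having the following property. There is a compact set $\mathcal T$ that contains no local minimizer, whose interior meets $M$, and such that for every $x\in\mathcal T$ every $\lambda\in\mathbb R$ is admissible and gives $x_+\in\mathcal T$.*

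**Proof.** Write $x=(z,y)$ with $z\in\mathbb R^2$, let $q(z)=|z|^2-1$, and put

$$f_\eta=\tfrac12(z_1^2-z_2^2)+\eta\,z_1z_2\,q^2,\qquad h_0=y-z_1z_2 .$$

To make the feasible set compact, add $\zeta(|z|^2+h_0^2)$ to $h_0$. Here $\zeta$ is smooth, convex and nondecreasing, vanishes on a long interval $[0,R]$, and is eventually linear with positive slope. In the coordinates $(z,h_0)$ the zero set then bounds a compact convex body, and nothing changes in the ball $|x|\le10$, where the rest of the proof takes place.

We choose $\eta>0$ small, and then take $(f,h)$ in a small neighborhood of $(f_\eta,h_0)$. Closeness in $C^6$ on the ball is all that we use below.

*The step.* Use coordinates $(z,w)$ with $w=h(x)$, on the region $|z|\le2$, $|w|\le2$. Write $\lambda=\cot\theta$ with $|\theta|\le\pi/2$, and multiply the first row of (2) by $\sin\theta$. For $(f_0,h_0)$ the $z$-part $d^0$ of the step solves

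$$\begin{pmatrix}\sin\theta&-\cos\theta\\-\cos\theta&-\sin\theta\end{pmatrix}d^0=-\sin\theta\begin{pmatrix}z_1\\-z_2\end{pmatrix}.$$

The matrix is a reflection for every $\theta$, including $\theta=0$. A calculation gives

$$|z+d^0|^2=\cos^2\theta\,|z|^2,\qquad |d^0|^2=\sin^2\theta\,|z|^2,\qquad h_0(x_+)=-d_1^0d_2^0 .$$

For nearby problems the reduced matrix therefore remains nonsingular and indefinite for all $\theta$. So every multiplier is admissible, and the region contains no local minimizer. Moreover, the new point $(z_+,w_+)$ is a smooth function of $(z,w,\theta)$ that depends continuously on the problem. At $w=\theta=0$ we have $z_+=z$ and $w_+=\partial_\theta w_+=0$.

*The limit cycle.* Let $Y(z)=\partial_\theta z_+(z,0,0)$. For $(f_\eta,h_0)$ we find $Y=(\partial_2f_\eta,\partial_1f_\eta)$, and

$$\nabla q^TY=2\eta\,\big(|z|^2q^2+8z_1^2z_2^2\,q\big).$$

On the unit circle $Y=(-z_2,z_1)$. Thus the circle is a periodic orbit whose return map has derivative $e^{4\pi\eta}\ne1$. By the implicit function theorem, nearby problems have a periodic orbit $\Gamma$, given in polar coordinates by $|z|=\varrho(\vartheta)$ with $\varrho$ close to $1$ in $C^3$.

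Let $\psi=q-\chi(|z|)(\varrho^2-1)$, where the cutoff $\chi$ vanishes near $0$ and equals $1$ on $[\frac12,\infty)$. Then $\psi$ is $C^3$-close to $q$, its zero set is $\Gamma$, and $|\psi|\ge\frac12\operatorname{dist}(z,\Gamma)$. The function $\nabla\psi^TY$ is $C^1$-small and vanishes on $\Gamma$.

Put $\kappa=1/100$. By our order of choices we may assume that $|\nabla\psi^TY|\le\kappa|\psi|$ and $|\psi-q|\le\kappa$. We may also assume that

$$\psi(z_+)-\cos^2\theta\,|z|^2\qquad\text{and}\qquad w_++d_1^0d_2^0$$

have first and second derivatives bounded by $\kappa$.

*The trap.* Expanding these two functions about $w=\theta=0$ gives

$$\begin{aligned}\psi(z_+)&\le\psi(z)-\sin^2\theta\,|z|^2+2\kappa|\psi(z)|+\kappa\theta^2+\kappa|w|,\\ |w_+|&\le\tfrac12\sin^2\theta\,|z|^2+\kappa\theta^2+\kappa|w|.\end{aligned}$$

Let $\mathcal T=\{\psi(z)+|w|\le0\}$. On this set $|w|\le|\psi|=-\psi$ and $|\psi|+|z|^2\ge\frac12$. Therefore

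$$\psi(z_+)+|w_+|\le-(1-4\kappa)|\psi|-\tfrac12\sin^2\theta\,|z|^2+2\kappa\theta^2\le-\tfrac14\sin^2\theta+2\kappa\theta^2\le0 .$$

Hence $x_+\in\mathcal T$. Finally, $\mathcal T$ contains all points of the region with $|z|\le\frac12$ and $|w|\le\frac12$. $\square$

## 5 The Case of Two or More Constraints

On the open set where $\omega$ is regular, define the vector field $X_\omega=D(\omega)^{-1}g$. It is tangent to $M$, and on $M$ it vanishes exactly at the stationary points. We first show that these fields generically connect the feasible set.

Let $\omega^j=(1,j,0,\dots,0)$ for $j=1,\dots,p$, and let $K_\omega$ be the matrix in (3) at $t=0$. The vector $(\det K_\omega)^2X_\omega$ is a polynomial in $\nabla h$ and in

$$\xi=(\nabla f,\nabla^2h_1,\dots,\nabla^2h_m).$$

Let $\Delta(\nabla h,\xi)$ be the Gram determinant of these vectors for $\omega=\omega^1,\dots,\omega^p$. Where $\Delta\ne0$, all the $\omega^j$ are regular and the $X_{\omega^j}$ form a basis of $T$.

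For each fixed $\nabla h$ of rank $m$, the polynomial $\Delta$ is nonzero in $\xi$. Indeed, for $D_1=\operatorname{diag}(1,\dots,p)$, $D_2=I$ and $g=(1,\dots,1)^T$, the $X_{\omega^j}$ are the columns of the Cauchy matrix $(1/(i+j))$.

**Lemma 5.1** *For $m\ge2$, a generic problem has the following property.*

**(G4)** *If $\omega\in\mathbb Q^m$, then $\Delta$ does not vanish identically on any nonconstant arc of an integral curve of $X_\omega$ in $M$.*

**Proof.** Fix $\omega$ and a partial derivative $\Delta'$, of any order, of $\Delta$ with respect to $\xi$. Let $F_j$ be the $j$-th derivative of $x\mapsto\Delta'(\nabla h(x),\xi(x))$ along $X_\omega$, regarded as a function of the jet of $(f,h)$. For $j\ge1$,

$$F_j=\partial_\xi\Delta'\cdot\xi^{(j)}[X_\omega,\dots,X_\omega]+\big(\text{a function of }\nabla h,\xi,\dots,\xi^{(j-1)}\big).$$

Here $\xi^{(j)}$ consists of the derivatives of $f$ of order $j+1$ and of $h$ of order $j+2$. These are independent coordinates in the jet space. If $X_\omega\ne0$, varying them gives $\xi^{(j)}[X_\omega,\dots,X_\omega]$ an arbitrary value.

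Consider the open set of jets on which $\nabla h$ has rank $m$, $\omega$ is regular, $X_\omega\ne0$ and $\partial_\xi\Delta'\ne0$. There the system

$$h=0,\qquad F_0=F_1=\dots=F_p=0$$

is triangular with independent differentials. It defines a submanifold of codimension $n+1$. A generic jet misses all of these countably many submanifolds.

Now suppose that $\Delta$ vanishes on an arc. Since $\Delta$ is a nonzero polynomial in $\xi$, some partial derivative of $\Delta$ does not vanish identically on the arc. Take one of least order, and let $\Delta'$ be obtained from it by omitting one differentiation. Then $\Delta'$, and hence every $F_j$, vanishes along the arc, while $\partial_\xi\Delta'\ne0$ at some point of it. The jet at that point lies in one of the excluded submanifolds. $\square$

**Lemma 5.2** *Assume (G1), (G2) and (G4). Any two nonstationary points in a connected component $M_0$ of $M$ can be joined by finitely many arcs of integral curves of the fields $X_\omega$, each traversed forward or backward.*

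**Proof.** Being so joined is an equivalence relation. If $\Delta(y)\ne0$, the inverse function theorem shows that composing the flows of $X_{\omega^1},\dots,X_{\omega^p}$ covers a neighborhood of $y$ in $M$.

At any nonstationary $x\in M_0$ some rational $\omega$ is regular, by (G2). By (G4), the flow of $X_\omega$ carries $x$ to a point $y$ with $\Delta(y)\neq0$. This flow is a local diffeomorphism of $M$, so the class of $x$ contains a neighborhood of $x$. Thus all classes of nonstationary points are open.

The stationary points are isolated by (G1), and $\dim M_0=p\ge2$. Removing them therefore leaves $M_0$ connected, and there is only one such class. $\square$

**Theorem 5.3** *Let $m\ge2$ and $n\ge m+2$, and assume (G1)–(G4), which hold generically. Let $x_*$ be any local minimizer, and let $M_0$ be the component of $M$ that contains it. Then there are an open set $\mathcal A$ and a multiplier formula $\lambda:\mathcal A\to\mathbb R^m$ such that:*

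*(i) $\mathcal A$ contains every nonstationary point of some neighborhood of $M_0$ in $\mathbb R^n$;*

*(ii) $\lambda=U$ near $x_*$;*

*(iii) from every $x_0\in\mathcal A$, the SQP-Newton method with multiplier $\lambda(x_k)$ is well defined and converges q-quadratically to $x_*$.*

**Proof.** By (G1), $H(x_*)$ is positive definite. Let $\mathcal B$ be an open ball about $x_*$ that the least-squares iteration maps into itself and on which it converges q-quadratically. Let $\mathcal A$ be the set of points from which finitely many admissible steps lead into $\mathcal B$. This set is open, because a step with a fixed admissible multiplier is continuous.

Put $\lambda=U$ on $\mathcal B$. Elsewhere in $\mathcal A$, let $\lambda(x)$ be the first multiplier of a shortest sequence leading into $\mathcal B$. Then (ii) and (iii) hold, and it remains to prove (i).

*Feasible points.* Suppose that the flow of $X_\omega$ carries $x\in M$ to $y\in\mathcal A$ in time $\tau\neq0$, of either sign. Put $t=-\tau/N$, $x_0=x$ and $x_{k+1}=\Phi(x_k,\omega,t)$. On a compact neighborhood of the arc, Lemma 2.1 gives

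$$x_{k+1}=x_k-tX_\omega(x_k)+O(t^2+|h(x_k)|),\qquad|h(x_{k+1})|\le C(|t|+|h(x_k)|)^2 .$$

By induction $h(x_k)=O(t^2)$. So this is Euler's method with local error $O(t^2)$. For large $N$ it stays in the neighborhood, and $x_N\to y$. Hence $x\in\mathcal A$. Since $\mathcal B$ contains nonstationary points of $M_0$, Lemma 5.2 shows that $\mathcal A$ contains all of them.

*Points near a stationary point $x_s\in M_0$.* Choose a basis of $\mathbb R^m$ consisting of vectors $\omega$ that are regular at $x_s$. For each of them the map $N_\omega=\Phi(\cdot,\omega,0)$ satisfies, near $x_s$,

$$|N_\omega(x)-x|\le C|h(x)|,\qquad|h(N_\omega(x))|\le C|h(x)|^2 .$$

The formula for $u$ in the proof of Lemma 2.1 also gives

$$N_\omega(x_s+e)=x_s+D(\omega)^{-1}PS(\omega)e+O(|e|^2),$$

with the operators evaluated at $x_s$. By (G3), for each $e\neq0$ one of the chosen $\omega$ makes the linear term at least $c|e|$ in norm.

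The later iterates of this $N_\omega$ move a total distance $O(|e|^2)$ and converge to a point of $M_0$. For small $e$ the limit is near $x_s$ but different from it. It is therefore nonstationary and belongs to $\mathcal A$, and so does some finite iterate. By continuity this remains true when $t=0$ is replaced by a small $t\ne0$ in those finitely many steps. Hence $x_s+e\in\mathcal A$ for all small $e\ne0$. $\square$

## 6 An Explicit Choice of the Multiplier

In this section and the next we assume that $M$ is nonempty and compact, that $\nabla h$ has rank $m$ on $M$, and that (R1) and (R2) hold. Fix a compact tubular neighborhood $\mathcal N$ of $M$ on which $\nabla h$ has rank $m$ and $\operatorname{dist}(x,M)\le C|h(x)|$. The letters $c$ and $C$ denote positive constants that depend only on the problem.

The basic operation is one SQP-Newton step, of length about $\tau$, that makes progress in a given direction $a\in T(x)$.

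**Procedure 6.1** Step$(x,a,\tau)$

1. Among the regular $\omega\in\Omega$, choose one that maximizes $|a^TD(\omega)^{-1}g|\,/\,\|D(\omega)^{-1}\|^2$.
2. Let $t=\pm\tau/|g|$, with the sign for which $t\,a^TD(\omega)^{-1}g<0$.
3. Take the SQP-Newton step with multiplier $U(x)+\omega/t$.

**Lemma 6.2** *There are $\gamma,c_0>0$ with the following property. Let $\operatorname{dist}(x,M)\le\gamma$, $g\ne0$ and $0\ne a\in T(x)$, and suppose that $a=-g$ or $|g|\le\gamma$. Then Procedure 6.1 selects an $\omega$ with $\|D(\omega)^{-1}\|\le1/\gamma$. If moreover*

$$\tau\le c_0,\qquad\tau\|H\|\le c_0|g|,\qquad|h|\le c_0\min\{\tau,|g|\}, \tag{5}$$

*then the multiplier is admissible, and*

$$a^Td\ge c\tau|a|,\qquad|d|\le C\tau,\qquad|h(x+d)|\le C\tau^2. \tag{6}$$

**Proof.** The operator $D(\omega)^{-1}/\|D(\omega)^{-1}\|^2$ is continuous in $x$ if we set it to zero where $D(\omega)$ is singular. Consider the triples $(x,a,b)$ with $x\in M$ and unit vectors $a,b\in T(x)$ such that either $g(x)=0$ or $b=-a=g/|g|$. They form a compact set. By (R1) and (R2), the function

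$$\max_{\omega\in\Omega}|a^TD(\omega)^{-1}b|/\|D(\omega)^{-1}\|^2$$

is positive on this set, and hence bounded away from zero near it.

So for small $\gamma$ the maximum in Procedure 6.1 is at least $\gamma|a||g|$. This implies $\|D(\omega)^{-1}\|\le1/\gamma$. Since $D(\omega)$ is bounded, it also implies $|a^TD(\omega)^{-1}g|\ge c|a||g|$. The right side of (4) equals

$$C\tau\big(\tau\|H\|/|g|+|h|/\tau+|h|/|g|\big)\le3Cc_0\tau,$$

and (6) follows for small $c_0$. $\square$

By (5), steps of length $\tau$ are available only where $|g|$ is at least of order $\tau\|H\|$. We therefore cannot follow the floor of a valley, where $g$ is small. The algorithm climbs a short way up the side of the valley, travels at that height, and comes down only once, at the end.

Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1]$, and put $r=\delta^2\sqrt\varepsilon$.

**Algorithm 6.3**

*Start.* While $|h(x)|>\delta r^2$, replace $x$ by Step$(x,-g,\delta r^2)$.

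*Cycle.* Evaluate $g$, $H$ and $\sigma=\|H\|$ at the current point $x$. Stop if $|g|\le\varepsilon$ and $H\succeq-\sqrt\varepsilon I$. Otherwise do (a) or (b), and begin a new cycle.

**(a)** If $\delta|g|\ge\sigma r$, replace $x$ by Step$(x,-g,\delta r)$.

**(b)** If $\delta|g|<\sigma r$, do the following.

1. Choose a unit vector $z\in T(x)$ with $Hz=\theta z$, $|\theta|=\sigma$ and $z^Tg/\theta\ge0$. Put
$$q(s)=g^Ts+\tfrac12s^THs,\qquad\eta(s)=z^T(g+Hs)/\theta,\qquad\rho(s)=\min\{r,\,|g+Hs|/\sigma\}.$$
2. Let $\bar s$ minimize $q$ over $\{s\in T(x):|s|\le2r\}$, with $\eta(\bar s)\ge0$. Let $\nu\ge0$ satisfy
$$(H+\nu I)\bar s=-g,\qquad H+\nu I\succeq0,\qquad\nu(2r-|\bar s|)=0 .$$
3. Form the polygon with vertices $0$, $rz$ and $\bar s+rz$. If $\nu<r/\delta$, append the vertex $\bar s+(\delta^2\varepsilon/\sigma)z$.
4. Let $w_0=0$. Let $w_{i+1}$ lie at arc length $\rho(w_i)/100$ beyond $w_i$ on the polygon, or at its end if that comes first.
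5. Set $y=x$. For $i=1,2,\dots$, as long as $b=w_i-P(x)(y-x)$ satisfies $|b|>\rho(w_i)/100$, replace $y$ by Step$(y,P(y)b,\delta\rho(w_i))$. After the last $w_i$, replace $x$ by $y$.

The number $\nu$ exists by the optimality conditions for the trust region problem [14]. A minimizer with $\eta(\bar s)\ge0$ exists because $\eta(s)=\eta(0)+z^Ts$ with $\eta(0)\ge0$. Reflection in the hyperplane $\eta=0$ preserves $q$ and does not lengthen a vector with $\eta<0$.

The trust region problem serves only to select multipliers. Every change of the iterate is a full step (2), no step is rejected, and $f$ itself is never evaluated.

## 7 Worst-Case and q-Quadratic Convergence

Throughout, $\delta$ is sufficiently small, and $c$ and $C$ do not depend on $\delta$ or $\varepsilon$. We use $r\le\delta^2$ and $r^2=\delta^4\varepsilon$ repeatedly. Unless another argument is shown, $g$, $H$ and $q$ refer to the point $x$.

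**Lemma 7.1** *Let $x,y\in\mathcal N$ satisfy $|h(x)|,|h(y)|\le r^2$ and $|y-x|\le10r$, and put $s=P(x)(y-x)$. Then*

$$|y-x-s|\le Cr^2,\qquad|g(y)-g-Hs|\le Cr^2+Cr|g+Hs|, \tag{7}$$

*and the eigenvalues of $H(y)$ are within $Cr$ of those of $H$. If $y\in M$, then*

$$f(y)=\ell(x,U(x))+q(s)+O(r^3). \tag{8}$$

*Moreover, for each $s\in T(x)$ with $|s|\le4r$ there is a feasible point $x(s)=x+s+O(r^2)$ with $P(x)(x(s)-x)=s$.*

**Proof.** The first estimate follows from $\nabla h(x)^T(y-x)=O(r^2)$. Next,

$$g(y)=P(y)\nabla_x\ell(y,U(x))=P(y)\big(g+Ws+O(r^2)\big).$$

Using $P(y)=P(x)+O(r)$ and $|g|\le|g+Hs|+Cr$ gives the second estimate. The claim about eigenvalues holds because $P$ and $W$ are Lipschitz. For feasible $y$ we have $f(y)=\ell(y,U(x))$, and Taylor's formula gives (8). The last claim is the implicit function theorem. $\square$

We will show that every cycle begins at a point with

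$$|h(x)|\le\delta r^2,\qquad|g(x)|\ge\delta^2\varepsilon/4. \tag{9}$$

**Lemma 7.2** *Suppose that (9) holds and that the cycle enters case (b). Then all its steps are admissible, and their number is at most*

$$C\delta^{-1}\big(1+\log(r/\rho(0))\big)$$

*if $\nu\ge r/\delta$. If $\nu<r/\delta$, at most $C\delta^{-1}\log(2/\varepsilon)$ further steps are taken. The final point $y$ and the end $w$ of the polygon satisfy*

$$|h(y)|\le\delta r^2,\qquad|P(x)(y-x)-w|\le\rho(w)/100,\qquad|g(y)|\ge\sigma\rho(w)/2 .$$

**Proof.** We have $\sigma>\sqrt\varepsilon$, since otherwise $|g|<\delta\varepsilon$ and the algorithm would have stopped. Thus $\delta^2\varepsilon/\sigma<r$, and the polygon lies in the ball $|s|\le3r$.

The function $\rho$ is 1-Lipschitz, and $|g+Hs|\ge\sigma\eta(s)$. This gives a lower bound on each segment.

- On the first, $|g+t\theta z|^2\ge|g|^2+t^2\sigma^2$, so $\rho(tz)\ge\max\{\rho(0),t\}$.
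- On the second, $\eta\ge r$, so $\rho=r$.
- On the third, if present, $\rho(\bar s+tz)\ge t\ge\delta^2\varepsilon/\sigma$.

The three segments therefore contain $O(1+\log(r/\rho(0)))$, $O(1)$ and $O(\log(2/\varepsilon))$ of the points $w_i$, respectively. Also, on the whole polygon,

$$\sigma\rho\ge\delta^2\varepsilon/4=r^2/(4\delta^2). \tag{10}$$

Consider stage $i$, and write $\rho=\rho(w_i)$, $\tau=\delta\rho$ and $s=P(x)(y-x)$. We show by induction that

$$|b|\le\rho/10,\qquad|h(y)|\le\delta r^2,\qquad|y-x|\le4r .$$

The first bound holds on entering the stage, because then $|b|\le\rho(w_{i-1})/50$ and $\rho\ge0.99\rho(w_{i-1})$.

Under these bounds $|g+Hs|\ge0.9\sigma\rho$. Hence $|g(y)|\ge\sigma\rho/2$, by (7) and (10). Since $|g|<\sigma r/\delta\le C\delta$, we also have $|g(y)|\le\gamma$. Further, $\|H(y)\|\le\sigma+Cr\le2\sigma$. Using (10) again,

$$\tau\|H(y)\|\le4\delta|g(y)|,\qquad|h(y)|\le4\delta^3\sigma\rho\le C\delta^2\min\{\tau,|g(y)|\}.$$

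So Lemma 6.2 applies, and the new constraint value is at most $C\delta^2r^2\le\delta r^2$.

As $|P(y)b-b|\le Cr|b|$, the estimates (6) give $b^Td\ge c\tau|b|$. A step is taken only if $|b|>\rho/100$, and then

$$|b-P(x)d|^2\le|b|^2-2c\tau|b|+C\tau^2\le|b|^2-c'\delta\rho^2 .$$

Thus $|b|$ decreases, and the stage takes at most $C/\delta$ steps. Finally, the new point has $|s|\le3.1r$ and lies within $5r$ of $x$, so (7) places it within $4r$ of $x$. $\square$

**Theorem 7.3** *Let $M$ be compact, let $\nabla h$ have rank $m$ on $M$, and assume (R1) and (R2). There is $\delta_0>0$ such that for each $\delta\in(0,\delta_0]$ there is $K$ with the following property. If*

$$x_0\in\mathcal N,\qquad|h(x_0)|\le\delta|g(x_0)|,\qquad0<\varepsilon\le\min\{1,|g(x_0)|\},$$

*then Algorithm 6.3 is well defined and stops after at most $K\varepsilon^{-3/2}$ SQP-Newton steps, at a point where*

$$|h|\le\varepsilon,\qquad|g|\le\varepsilon,\qquad H\succeq-\sqrt\varepsilon\,I. \tag{11}$$

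*Under (R3), $\delta_0$ and $K$ depend on $f$ only through a bound on its $C^3$ norm on $\mathcal N$.*

**Proof.** *The start.* As long as $|g|\ge\varepsilon/2$, the starting steps have $|t|\le2\delta^5$ and $\tau<|h|$. Lemma 2.1 and the first part of Lemma 6.2 give $|d|\le C|h|$ and $|h(x+d)|\le C|h|^2\le|h|/2$. The total displacement is therefore at most $C|h(x_0)|\le C\delta|g(x_0)|$, which keeps $|g|\ge|g(x_0)|/2\geq\varepsilon/2$. After $O(\log(1/(\delta r^2)))$ steps, (9) holds.

We measure progress by

$$\Psi(x)=\min\{f(x'):x'\in M,\ |x'-x|\le3r/2\}.$$

We claim that each cycle either ends at a point that passes the stopping test, or ends at a point $y$ that satisfies (9) and

$$\Psi(y)\le\Psi(x)-r^3,\qquad|g(y)|\ge r\|H(y)\|/4. \tag{12}$$

*Case (a).* Here $|g|\ge\delta\varepsilon=r^2/\delta^3$. Indeed, if $\sigma\le\sqrt\varepsilon$ then $|g|>\varepsilon$ because the algorithm did not stop, and otherwise $|g|\ge\sigma r/\delta>\delta\varepsilon$. Conditions (5) follow, with $\tau=\delta r$. So $y=x+d$ satisfies

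$$g^Td\le-c\delta r|g|,\qquad|d|\le C\delta r,\qquad|h(y)|\le\delta r^2 .$$

By (7), $|g(y)|\ge|g|/2$. Also $r\|H(y)\|\le\sigma r+Cr^2\le|g|$. This gives (9) and the second part of (12).

Let $x'$ attain $\Psi(x)$, and put $s'=P(x)(x'-x)$ and $s''=(1-C_1r)s'+P(x)d$. For a suitable constant $C_1$, Lemma 7.1 shows that $x(s'')$ lies within $3r/2$ of $y$. By (8),

$$\Psi(y)-\Psi(x)\le q(s'')-q(s')+Cr^3\le g^Td+C\big(r^2|g|+\delta\sigma r^2+r^3\big).$$

Each term in the parentheses is at most $\delta^2r|g|$. Hence $\Psi(y)-\Psi(x)\le-\frac c2\delta r|g|\le-r^3$.

*Case (b) with $\nu\ge r/\delta$.* The polygon ends at $w=\bar s+rz$, where $\rho(w)=r$. Lemma 7.2 gives $|g(y)|\ge\sigma r/2$. Since $\sigma>\sqrt\varepsilon$ and $\|H(y)\|\le2\sigma$, we obtain (9) and the second part of (12).

The feasible point $x(\bar s)$ lies within $1.01r+Cr^2\le3r/2$ of $y$. Also $|\bar s|=2r$, and $\bar s$ minimizes $q(s)+\frac\nu2|s|^2$ over $T(x)$. Hence $q(s)-q(\bar s)\ge\frac78\nu r^2$ whenever $|s|\le3r/2$. By (8),

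$$\Psi(y)-\Psi(x)\le-\tfrac78\nu r^2+Cr^3\le-r^3 .$$

*Case (b) with $\nu<r/\delta$.* At the end $w$ of the polygon,

$$|g+Hw|\le2\nu r+\delta^2\varepsilon\le3\delta^2\varepsilon .$$

Lemma 7.2 and (7) give $|g(y)|\le C\delta^2\varepsilon\le\varepsilon$. Moreover $H(y)\succeq-(\nu+Cr)I\succeq-\sqrt\varepsilon I$. So $y$ passes the stopping test, and the claim is proved.

*The count.* By (12) there are at most $1+(\max_Mf-\min_Mf)/r^3$ cycles. In every cycle of type (b) other than the first cycle, (12) gives $\rho(0)\ge r/4$. In the first cycle, (10) gives $r/\rho(0)\le C/\sqrt\varepsilon$. Each cycle therefore takes at most $C/\delta$ steps, except that the first and the last may take $C\delta^{-1}\log(2/\varepsilon)$. Since $r^3=\delta^6\varepsilon^{3/2}$, the bound follows.

Under (R3), the compactness argument of Lemma 6.2 applies to all unit vectors $a,b$ at all feasible points, so $\gamma$ depends only on $h$. Every other constant involves $f$ only through its $C^3$ norm. $\square$

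**Corollary 7.4** *Suppose that $M$ is compact.*

*(i) For a generic problem with $m\ge3$, the conclusion of Theorem 7.3 holds. If $\varepsilon$ is small enough and the method continues from the final point with $\lambda=U$, it converges q-quadratically to a local minimizer.*

*(ii) For generic constraints with $m\ge6$, the conclusion of Theorem 7.3 holds for every smooth $f$.*

**Proof.** The hypotheses of Theorem 7.3 follow from Theorem 3.2. As $\varepsilon\to0$, points of $\mathcal N$ that satisfy (11) accumulate only at stationary points with $H\succeq0$. By (G1) there are finitely many of these, and $H$ is positive definite at each. So for small $\varepsilon$ the final point lies in the ball of q-quadratic convergence about one of them. $\square$

## 8 Concluding Remarks

The theorems cover problems for which the positive definiteness sought in [3] cannot be had. Suppose that at a feasible point the $D_i$ are linearly independent with trace zero, and that $H$ has negative trace. Such points can occur whenever $m<p(p+1)/2$. At all nearby points of all nearby problems there is then a positive definite $Z$ with $\operatorname{trace}(ZD_i)=0$ for all $i$ and $\operatorname{trace}(ZH)<0$. At those points the reduced Hessian has a negative eigenvalue for every multiplier.

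Some restriction on the infeasibility of the starting point is unavoidable in general. If one constraint is $x_1^3-2x_1+2=0$, then $x_1$ follows the scalar Newton iteration regardless of the multiplier. That iteration has the attracting cycle $0,1,0,\dots$.

Our explicit rule shows what the multiplier can achieve, and we make no claim about its practical efficiency. The bound counts SQP-Newton steps and not the work of examining the $(2p)^{\bar m-1}$ vectors of $\Omega$ at each step. The constants $\delta_0$ and $K$ depend on the problem, and we have not estimated them in terms of the dimension. For $m=2$ we have proved that a convergent multiplier formula generically exists, but we have no explicit rule with a complexity bound.
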